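# A NECESSARY AND SUFFICIENT BRÉZIS–NIRENBERG–STAMPACCHIA CONDITION FOR CONNECTED SEMILINEAR GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a system of $N$ variational inequalities on Banach spaces whose operator is the sum of a bounded linear map and a completely continuous map. For $N\ge2$ we assume that, at some point, the operator has a derivative with a strongly connected interaction graph. We prove that the system is solvable for all nonempty weakly compact convex constraint sets and all right-hand sides if and only if a Brézis–Nirenberg–Stampacchia condition holds player by player. This condition is strictly weaker than pseudomonotonicity for some positive weighting of the players. The result determines which linear-quadratic games, with each cost convex in the player's own variable, have Nash equilibria for all such sets and all linear terms. For a bilinear vector payoff, it identifies the pairs of weights that always produce a vector saddle point.

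## 1. INTRODUCTION

Let $X_1,\dots,X_N$ be nonzero real Banach spaces, $X=X_1\times\dots\times X_N$, and $T=(T_1,\dots,T_N)$ with $T_i:X\to X_i^*$. Throughout, $K$ is a product of nonempty, convex, weakly compact sets $K_i\subset X_i$, and $b=(b_i)\in X^*$. We study the problem of finding $x\in K$ such that

$$(SVI)\qquad \langle T_ix-b_i,\,y_i-x_i\rangle\ge0\quad\text{for all } y_i\in K_i,\ i=1,\dots,N.$$

We call $T$ *universally solvable* if (SVI) has a solution for every $K$ and $b$. If $T_i$ is the derivative in $x_i$ of a cost $J_i$ that is convex in $x_i$, the solutions are the Nash equilibria for the costs $J_i(x)-\langle b_i,x_i\rangle$.

Vector saddle points lead to such games. Let $Z$ be a Banach space ordered by a closed convex cone $C\ne Z$ with nonempty interior. Given convex sets $U,V$ and $f:U\times V\to Z$, one seeks $(u_0,v_0)\in U\times V$ with

$$(VSP)\quad\begin{cases}f(u,v_0)-f(u_0,v_0)\notin-\operatorname{int}C&\forall u\in U,\\ f(u_0,v_0)-f(u_0,v)\notin-\operatorname{int}C&\forall v\in V.\end{cases}$$

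For nonzero $\lambda,\mu$ in the dual cone $C^+$, call a Nash equilibrium for the costs $\lambda\circ f$ and $-\mu\circ f$ a *$(\lambda,\mu)$-saddle point*. Every such point solves (VSP). When $f$ is affine in each variable, the separation theorem shows that there are no other solutions; compare Shapley [1]. For $\lambda=\mu$ one can use Sion's theorem [2], but in general the game is not zero-sum.

In finite dimensions every continuous $T$ is universally solvable [3]. In infinite dimensions one has to pass to a weak limit. This is the purpose of the pseudomonotonicity of Brézis [4] and of the condition of Brézis, Nirenberg and Stampacchia [5]. For systems, hypotheses of monotone type are usually placed on a sum over the players, possibly weighted; see [6, 7]. Chadli and Mahdioui [8], aiming to weaken Tanaka's semicontinuity [9] in (VSP), used a Brézis–Nirenberg–Stampacchia condition with a separate inequality for each player. This raises the question whether a condition of that shape is the weakest possible one. The closest converse known to us is due to Ernst and Théra [10]: a single bounded linear operator on a Hilbert space is universally solvable exactly when it is pseudomonotone.

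We prove that the playerwise condition, in operator form, is equivalent to universal solvability for connected semilinear systems (Definition 2.2). The number of players and the Banach spaces are arbitrary. With several players, the condition can fail although each player's own problem is convex. We reduce every failure to one of two matrix patterns, and for each pattern we build strategy sets that carry no equilibrium.

Section 2 contains the definitions and the matrix lemmas. Section 3 proves sufficiency and treats general nonlinear operators. The main theorem is proved in Section 4 and applied to (VSP) in Section 5.

## 2. PRELIMINARIES

Weak convergence is denoted by $\rightharpoonup$. We write $B_R$ for the closed ball of radius $R$ in $\ell^1=c_0^*$, and $\langle g,\xi\rangle=\sum_n g(n)\xi(n)$ for sequences. For a matrix $a$ and an index set $F$, $a_F$ is the principal submatrix on $F$. The empty matrix has determinant $1$.

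**Definition 2.1.** $T$ satisfies *condition (B)* if, whenever $x^n\rightharpoonup x$ and

$$\limsup_n\langle T_ix^n,x_i^n-x_i\rangle\le0\quad\text{for every } i,$$

we have

$$\liminf_n\langle T_ix^n,x_i^n-y_i\rangle\ge\langle T_ix,x_i-y_i\rangle\quad\text{for every } i\text{ and } y_i\in X_i.$$

For $N=1$ this is sequential pseudomonotonicity. The playerwise form is modelled on condition (iii) of [8, Theorem 3.2].

**Definition 2.2.** $T$ is *semilinear* if $T=L+S$, where $L=(L_{ij})$ is bounded and linear and $S$ maps weakly convergent sequences to norm convergent ones.

The *graph* of a block operator $(D_{ij})$ has an arc $j\to i$ whenever $i\ne j$ and $D_{ij}\ne0$. We call $T$ *connected* if $N=1$, or if at some point $z$ it has a Fréchet derivative whose graph is strongly connected.

**Definition 2.3** ([11]). A square matrix $M$ is *column sufficient* if $v_i(Mv)_i\le0$ for all $i$ implies $v_i(Mv)_i=0$ for all $i$.

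**Remark 2.1.** This property passes to principal submatrices. If $M$ has it and $\delta>0$, the inequalities $v_i(Mv+\delta v)_i\le0$ force $v=0$. Thus $M+\delta\,\mathrm{Id}$ is nonsingular and column sufficient. Its determinant is positive for large $\delta$, hence for all $\delta>0$, and so $\det M\ge0$.

We call $a$ a *limit matrix* of $L$ if $a_{ij}=\lim_n\langle L_{ij}h_j^n,h_i^n\rangle$ for some sequence $h^n\rightharpoonup0$ in $X$. Let $W\subset\mathbb R^N$ be the set of vectors of row sums of limit matrices.

**Proposition 2.1.** *For a semilinear $T$, the following are equivalent:*

(i) *$T$ satisfies (B);*

(ii) *$W\cap(-\mathbb R^N_+)=\{0\}$;*

(iii) *every limit matrix is column sufficient.*

*Proof.* If $x^n=x+h^n$ with $h^n\rightharpoonup0$, then

$$\langle T_ix^n,x_i^n-y_i\rangle=\langle T_ix,x_i-y_i\rangle+\sum_j\langle L_{ij}h_j^n,h_i^n\rangle+o(1).$$

Taking subsequences gives (i)$\Leftrightarrow$(ii). Replacing $h_i^n$ by $v_ih_i^n$ shows that $(v_i(av)_i)_i\in W$ for every limit matrix $a$ and every $v\in\mathbb R^N$. This gives (ii)$\Rightarrow$(iii). For the converse take $v=(1,\dots,1)$. ∎

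The next lemma is a variant of the $2\times2$ criterion of Cottle and Guu [12]. Given a nonsingular matrix $M$ indexed by $F$, we put

$$s_{ij}=a_{ij}-a_{iF}M^{-1}a_{Fj}\qquad(i,j\notin F).$$

**Lemma 2.1.** *If $a$ is not column sufficient, there are an index set $F$, possibly empty, and a nonsingular column sufficient matrix $M$ on $F$ such that one of the following holds:*

(I) *$M=a_F+\delta\,\mathrm{Id}$ with $\delta>0$, and $s_{kk}<0$ for some $k\notin F$;*

(II) *$M=a_F$, and $s_{ll}=s_{lk}=0\ne s_{kl}$ for some distinct $k,l\notin F$.*

*Proof.* Choose a minimal $I$ such that $a_I$ is not column sufficient. If $\det a_I<0$, take $k\in I$, $F=I\setminus\{k\}$ and $\delta$ small. Then $s_{kk}\det M$ is close to $\det a_I$, and (I) follows from Remark 2.1.

Otherwise all principal minors of $a_I$ are nonnegative. Consider disjoint sets $F,G\subset I$ such that $M=a_F$ is nonsingular and $s=(s_{ij})_{i,j\in G}$ is not column sufficient. One such pair is $(\emptyset,I)$. Take a pair with $|G|$ least. Since $F\ne I$, the matrix $M$ is column sufficient. The principal minors $\det s_E=\det a_{F\cup E}/\det a_F$ are nonnegative.

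By minimality, a vector $v$ that violates column sufficiency for $s$ has no zero entry. Conjugating $s$ by a diagonal sign matrix does not affect (II). We may therefore assume that $v$ has positive entries and that $w=sv$ satisfies $w\le0$, $w\ne0$. Among such vectors, choose $v$ so that $J=\{j:w_j=0\}$ is maximal.

The matrix $s+\operatorname{diag}(-w_i/v_i)$ annihilates $v$. If $J$ were empty, its determinant would be positive, so $J\ne\emptyset$. Suppose that $s_E$ is nonsingular for some nonempty $E\subset J$. Its Schur complement maps $v_{G\setminus E}$ to $w_{G\setminus E}$, so the pair $(F\cup E,G\setminus E)$ contradicts minimality. Hence $s_{jj}=0$ and $s_{ij}s_{ji}=0$ for $i,j\in J$.

Assume that (II) fails. Since the $2\times2$ principal minors are nonnegative,

$$l\in J,\ k\in G,\ s_{kl}\ne0\quad\Longrightarrow\quad s_{kl}s_{lk}<0.\tag{1}$$

In particular $s_J=0$. Fix $l\in J$ and let $t$ be the largest number in $[0,v_l]$ with $w'=s(v-te_l)\le0$. The vector $w'$ vanishes on $J$. If $w'\ne0$, then $t=v_l$ contradicts the minimality of $G$, and $t<v_l$ contradicts the maximality of $J$. Thus $w=t\,se_l$, and $s_{kl}<0$ for all $k\in G\setminus J$. By (1), $w_l=\sum_{k\in G\setminus J}s_{lk}v_k>0$, a contradiction. ∎

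The following lemma will allow us to eliminate the players in $F$.

**Lemma 2.2.** *Let $M$ be nonsingular and column sufficient on $F$. There is a constant $c(M)$ with the following property. Let $\xi_j,\beta_j\in\ell^1$ and $g_j=\sum_{i\in F}M_{ji}\xi_i+\beta_j$ for $j\in F$. If each $\xi_j$ minimizes $\langle g_j,\cdot\rangle$ on $B_R$ and $c(M)\sum_j\|\beta_j\|_1<R$, then every $g_j$ is zero.*

*Proof.* Use the maximum norm on $\mathbb R^F$. We claim that there is $c_1$ such that

$$y=Mx+\beta,\ \ x_iy_i\le0\ \ \forall i\quad\Longrightarrow\quad\min(|x_j|,|y_j|)\le c_1|\beta|\ \ \forall j.\tag{2}$$

Choose signs $\sigma_i$ with $\sigma_ix_i\ge0\ge\sigma_iy_i$. Then $x$ violates the linear system $\sigma_ix_i'\ge0\ge\sigma_i(Mx')_i$ by at most $|\beta|$. By Hoffman's error bound [13], $x$ is within $c_0|\beta|$ of a solution $x'$, where $c_0$ depends only on $M$. Column sufficiency gives $x_j'(Mx')_j=0$ for every $j$, and (2) follows.

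Suppose that some $g_j$ is nonzero, and choose $j$ with $\|g_j\|_\infty$ largest. The minimizing property gives $\xi_i(n)g_i(n)\le0$ for all $i,n$. It also gives $\|\xi_j\|_1=R$, and $|g_j(n)|=\|g_j\|_\infty$ whenever $\xi_j(n)\ne0$. For such $n$,

$$|\xi_j(n)|\le\|M^{-1}\|\,(|g_j(n)|+|\beta(n)|).$$

Together with (2), this yields $|\xi_j(n)|\le c(M)|\beta(n)|$ with $c(M)=c_1+\|M^{-1}\|(c_1+1)$. Summing over $n$ contradicts the assumption on $R$. ∎

## 3. EXISTENCE AND STABILITY FOR NONLINEAR SYSTEMS

Sufficiency follows from the intersection argument of [5], which is also the method of [8].

**Theorem 3.1.** *If $T$ is continuous on finite-dimensional subspaces and satisfies (B), then $T$ is universally solvable.*

*Proof.* For a nonempty finite set $E\subset K$, let $\mathcal M_E$ be the set of $x\in K$ that satisfy the inequalities in (SVI) for all $y\in E$. The Hartman–Stampacchia theorem [3], applied to the product of the convex hulls of the projections of $E$, shows that $\mathcal M_E\ne\emptyset$. These sets decrease as $E$ grows, so their weak closures have a common point $x$.

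Fix $y\in K$. Inside a weakly compact set, weak closures are sequential [14, Section 2.8]. Hence there are $x^n\in\mathcal M_{\{x,y\}}$ with $x^n\rightharpoonup x$. The inequalities tested with $x$ give the hypothesis of (B). Those tested with $y$ then give

$$\langle T_ix,x_i-y_i\rangle\le\liminf_n\langle T_ix^n,x_i^n-y_i\rangle\le\langle b_i,x_i-y_i\rangle.\qquad∎$$

For general nonlinear operators, (B) is equivalent to stability of the solutions.

**Theorem 3.2.** *Let $T$ be uniformly continuous on bounded sets. Then (B) holds if and only if the following is true for every $K$: if $x^n$ solves (SVI) for $b^n$, $b^n\to b$ in norm and $x^n\rightharpoonup x$, then $x$ solves (SVI) for $b$.*

*Proof.* The last computation shows that (B) implies this property. Conversely, suppose that (B) fails. After a translation and extraction, there are $x^n\rightharpoonup0$ satisfying the hypothesis of (B), an index $k$, and $y\in X_k\setminus\{0\}$ with

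$$\langle T_k0,y\rangle<\lim_n\langle T_kx^n,y-x_k^n\rangle.\tag{3}$$

We pass to further subsequences freely. By uniform continuity, a component $(x_i^n)$ that tends to zero in norm can be replaced by $0$; for it we put $\phi_i^n=0$. By the Bessaga–Pełczyński selection principle [14], each remaining component can be taken basic and bounded away from zero. Its coefficient functionals extend to a bounded sequence $\phi_i^n\in X_i^*$. After dropping finitely many terms, $y$ lies outside the closed span of $(x_k^n)$.

We may assume that $T_ix^n$ converges pointwise on the closed span of $(x_i^m)_m$. Extend the limit to $b_i\in X_i^*$, choosing $\langle b_k,y\rangle$ strictly between the two sides of (3). A last extraction gives $|\langle T_ix^n-b_i,x_i^m\rangle|\le1/n$ for $m\ne n$. Put

$$\alpha_n=\tfrac1n+\max_i\langle T_ix^n-b_i,x_i^n\rangle^+,\qquad b_i^n=b_i+\alpha_n\phi_i^n.$$

Then $b^n\to b$ and $\langle T_ix^n-b_i^n,x_i^m-x_i^n\rangle\ge0$ for all $m$. For large $n$ we also have $\langle T_kx^n-b_k^n,y-x_k^n\rangle>0$.

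Let $K_i$ be the closed convex hull of the $x_i^m$, with $y$ added when $i=k$. These sets are weakly compact. For large $n$, the point $x^n$ solves (SVI) for $b^n$. The limit $0$ does not solve it for $b$, because $\langle T_k0-b_k,y\rangle<0$. ∎

**Remark 3.1.** Without further assumptions, existence alone does not imply (B).

(a) On $\ell^2$, the map $Tx=(1-\|x\|^2)^2x$ is the gradient of the weakly lower semicontinuous function $\frac16(\|x\|^2-1)^3$, so it is universally solvable. It violates (B) along unit vectors converging weakly to a vector of norm $1/2$.

(b) On $\ell^2\times\ell^2$, the linear map $T(x_1,x_2)=(x_2,0)$ violates (B). It is universally solvable, since one can find $x_2$ first and then $x_1$.

The first map is not semilinear, and the second is not connected.

## 4. NECESSITY FOR CONNECTED SEMILINEAR SYSTEMS

Our main result is the following.

**Theorem 4.1.** *A connected semilinear operator is universally solvable if and only if it satisfies (B).*

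The proof uses two more lemmas. Let $T=L+S$ be semilinear, and let $h^n\rightharpoonup0$ have limit matrix $a$. Define $H_i:\ell^1\to X_i$ by $H_i\xi=\sum_n\xi(n)h_i^n$. These maps are weak*-to-weak continuous. We write $H\xi=(H_i\xi_i)_i$.

**Lemma 4.1.** *Let $Y\subset X$ be norm compact, $b\in X^*$ and $R,\theta>0$. Let $\mathcal U_i\subset X_i$ be finite sets. After passing to a subsequence of $(h^n)$, every $x=y+H\xi$ with $y\in Y$ and $\xi\in B_R^N$ satisfies*

$$|\langle T_ix-T_iy,u\rangle|\le\theta\qquad(u\in\mathcal U_i),\tag{4}$$

$$\Big|\langle T_ix-b_i,h_i^n\rangle-\sum_ja_{ij}\xi_j(n)\Big|\le\theta e^{-2n}\qquad(n\ge1).\tag{5}$$

*Proof.* If $\xi^m\in B_R^N$ is supported in $n\ge m$, then $H\xi^m\rightharpoonup0$. If moreover $y^m\to y$, then $\langle T_i(y^m+H\xi^m)-T_iy^m,u\rangle\to0$. Since $Y$ is compact, (4) holds once finitely many terms are dropped. It then holds for every further subsequence.

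The set $\Omega=Y+H(B_R^N)$ is weakly compact and contains the corresponding set for each subsequence. Hence $\Gamma=L(Y)+S(\Omega)-b$ is norm compact, and $\sup_{\phi\in\Gamma}|\langle\phi_i,h_i^n\rangle|\to0$. Select the terms inductively, so that for the $n$-th term this supremum is at most $\theta e^{-2n}/3$ and the numbers

$$|\langle L_{ij}h_j^n,h_i^n\rangle-a_{ij}|,\qquad|\langle L_{ij}h_j^m,h_i^n\rangle|,\qquad|\langle L_{ij}h_j^n,h_i^m\rangle|\qquad(m<n)$$

are at most $\theta e^{-2n}/(3NR)$. Expanding $T_ix$ gives (5). ∎

The second lemma gives an unsolvable problem for the operator $-\mathrm{Id}$. In Hilbert space such problems exist by [10]. We need one that is bounded in $\ell^1$ and tolerates the errors in (5).

**Lemma 4.2.** *There are a nonempty weak\* compact convex set $\Delta\subset B_2\times[0,1]$ and $\theta_0>0$ with the following property. If $0.92\le\rho\le0.94$ and $|\varepsilon(n)|\le\theta_0e^{-2n}$ for all $n$, then no $(\xi,t)\in\Delta$ maximizes*

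$$(\xi',t')\mapsto\langle\xi+\varepsilon,\xi'\rangle+\rho t'$$

*over $\Delta$.*

*Proof.* Join the unit vectors by quarter circles:

$$\gamma\big((n-1)\tfrac\pi2+\tau\big)=\cos\tau\;e_n+\sin\tau\;e_{n+1}\qquad(n\ge1,\ 0\le\tau\le\tfrac\pi2).$$

For $\tau\le\tau'$, the one-sided derivatives satisfy

$$\langle\gamma_+'(\tau),\gamma(\tau')\rangle\ge0,\qquad\langle\gamma_-'(\tau'),\gamma(\tau)\rangle\le0,\tag{6}$$

the second for $\tau'>0$. On one arc these products are $\pm\sin(\tau'-\tau)$. For different arcs their signs are read off from the coordinates.

Put $\nu=10^{-6}$, $\theta_0=\nu/200$, $w(\tau)=\nu e^{-\tau}$ and $r=1-w$. The curve $(r\gamma,w)$, extended by $0$ at $\infty$, is weak* continuous on $[0,\infty]$. Let $\Delta$ be the set of its integrals against probability measures on $[0,\infty]$.

Suppose that $(\xi,t)$ is a maximizer, represented by the measure $P$. Set

$$\varphi=\langle\xi,\gamma\rangle,\qquad E=r\langle\varepsilon,\gamma\rangle,\qquad\psi=r\varphi+\rho w+E.$$

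Then $0\le\varphi\le1$ and $|E|,|E'_\pm|\le w/100$. Every point of $\Sigma=\operatorname{supp}P$ maximizes $\psi$. Since $\psi(0)>0=\psi(\infty)$, the set $\Sigma$ is compact in $[0,\infty)$. Let $\alpha=\min\Sigma$ and $\beta=\max\Sigma$. By (6), $\varphi'_+(\alpha)\ge0$, and $\varphi'_-(\beta)\le0$ if $\beta>0$. Also

$$\psi'_\pm=r\varphi'_\pm+w(\varphi-\rho)+E'_\pm.$$

From $\psi'_+(\alpha)\le0$ we get $\varphi(\alpha)\le0.95$. If $\beta=0$, then $\varphi(\alpha)=1-\nu$, which is impossible. So $\beta>0$, and $\psi'_-(\beta)\ge0$ gives $\varphi(\beta)\ge0.91$.

Let $\Phi=\max\varphi$. Since $|\psi-\varphi|\le2\nu$, we have $\varphi\ge\Phi-4\nu$ on $\Sigma$. Therefore

$$0.91\le\Phi<0.96.\tag{7}$$

Moreover $\|\xi\|_2^2=\int r\varphi\,dP\le\Phi$, and so

$$\|\gamma(\tau)-\xi\|_2^2\le1-\Phi+8\nu<\tfrac19\qquad(\tau\in\Sigma).$$

Choose $m$ such that the $m$-th coordinate $\gamma_m(\alpha)$ is at least $1/\sqrt2$. Then $\xi(m)>1/3$, and $\gamma_m>0$ on $\Sigma$.

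Let $\tau\in\Sigma$ lie on the $n$-th arc, so that $m\in\{n,n+1\}$. Let $\zeta$ be the projection of $\xi$ on these two coordinates. The vector $\zeta/\|\zeta\|_2$ lies on the curve $\gamma$, so $\|\zeta\|_2\le\Phi$. Hence

$$\|\Phi\gamma(\tau)-\zeta\|_2^2\le2\Phi(\Phi-\varphi(\tau))\le8\nu.$$

It follows that $\Phi\gamma_m(\tau)\ge(1-3\sqrt{8\nu})\,\xi(m)$ on $\Sigma$. Multiplying by $r\ge1-\nu$ and integrating, we obtain $\Phi\ge(1-\nu)(1-3\sqrt{8\nu})>0.99$. This contradicts (7). ∎

**Proof of Theorem 4.1.** Sufficiency is Theorem 3.1. Suppose that (B) fails. By Proposition 2.1, some sequence $h^n\rightharpoonup0$ has a limit matrix $a$ that is not column sufficient. Apply Lemma 2.1 to $a$.

After a translation, the point $z$ in Definition 2.2 is $0$. After multiplying $T$ by a positive constant, $s_{kk}=-1$ in case (I) and $|s_{kl}|=1$ in case (II). Fix $R\ge2$ with

$$R>c(M)\Big(1+2\sum_{i,j}|a_{ij}|\Big).$$

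Each $K_i$ below is the image of a weak* compact convex set of parameters under a weak*-to-weak continuous linear map. It is therefore convex and weakly compact. Sets $K_i$ and functionals $b_i$ that we do not specify are zero.

Given a solution $x$, we fix any parameters that represent it, with $\xi_i=0$ when $K_i$ does not involve $H_i$. These parameters minimize the pullback of $T_ix-b_i$ over the parameter set. We write $g_i(n)=\langle T_ix-b_i,h_i^n\rangle$. Once Lemma 4.1 has been applied,

$$g_i=\sum_ja_{ij}\xi_j+\varepsilon_i,\qquad|\varepsilon_i(n)|\le\theta e^{-2n}.\tag{8}$$

**Case (I).** The players in $F$ will respond linearly to player $k$, who then faces the problem of Lemma 4.2.

Let $\theta>0$ be small in terms of $a$, $\delta$ and $R$. For $i\in F\cup\{k\}$, choose nonzero vectors $d_i\in X_i$ so small that $|\langle T_iy-T_i0,d_i\rangle|\le\theta$ on $Y=\sum_i[0,R^2]d_i$. Choose $b$ with

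$$\langle T_j0-b_j,d_j\rangle=\delta\quad(j\in F),\qquad\langle T_k0-b_k,d_k\rangle=-0.93.$$

Apply Lemma 4.1 with the vectors $d_i$. Put $K_i=\{H_i\xi+td_i:(\xi,t)\in\Delta_i\}$, where $\Delta_k=\Delta$ and

$$\Delta_j=\{(\xi,t):\xi\in B_R,\ \tfrac12\|\xi\|_2^2\le t\le R^2\}\qquad(j\in F).$$

Suppose that $x$ solves (SVI), and set $p_i=\langle T_ix-b_i,d_i\rangle$. By (4), $|p_j-\delta|\le2\theta$ for $j\in F$, and $|p_k+0.93|\le2\theta$.

Let $j\in F$. Since $p_j>0$, the point $\xi_j$ minimizes $\langle g_j,\xi\rangle+\frac12p_j\|\xi\|_2^2$ on $B_R$. Hence it minimizes there the linear functional

$$g_j+p_j\xi_j=(M\xi_F)_j+\big[a_{jk}\xi_k+(p_j-\delta)\xi_j+\varepsilon_j\big].$$

By the choice of $R$ and $\theta$, Lemma 2.2 shows that these functionals vanish. Thus

$$\xi_F=-(a_F+\operatorname{diag}p_F)^{-1}(a_{Fk}\xi_k+\varepsilon_F).$$

Substituting in (8) gives $g_k=-\sigma(\xi_k+\varepsilon)$, where $\sigma=1+O(\theta)$ and $|\varepsilon(n)|\le O(\theta)e^{-2n}$. So $(\xi_k,t_k)$ maximizes the functional of Lemma 4.2 with $\rho=-p_k/\sigma$. For small $\theta$ this is impossible.

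**Case (II).** We shall arrange that $\xi_l$ is either zero or has a coordinate at least $1/2$. Player $k$ detects which of these occurs. A chain of players carries the answer back to $l$, who then prefers the other possibility.

(a) *The chain.* Let $D=T'(0)$, and let $k=i_0\to i_1\to\dots\to i_m=l$ be a shortest path in its graph. The path may meet $F$. Since it is shortest, $D_{i_qi_{q'}}=0$ for $q'\le q-2$. Choose $v_q\in X_{i_q}$ with

$$\langle D_{i_qi_{q-1}}v_{q-1},v_q\rangle=-1\qquad(1\le q\le m).$$

This is possible because each pairing is nonzero on a dense open set of choices, and the vectors can then be rescaled in turn.

For $\eta,\tau\in(0,1)$ put $u_q=\eta\tau^qv_q$ and $\kappa_q=\eta^2\tau^{2q-1}$. For $y=\sum t_qu_q$ with $t_q\in[0,1]$,

$$\kappa_q^{-1}\langle T_{i_q}y-T_{i_q}0,u_q\rangle=-t_{q-1}+O(\tau)+o(1)\qquad(1\le q\le m),$$

where the last term tends to zero uniformly as $\eta\to0$ with $\tau$ fixed.

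Since $s_{kl}\ne0$, the $l$-th column of $a$ is nonzero. So $h_l^n$ does not tend to zero in norm, and $X_l$ is infinite-dimensional. Fix $\rho\in(0,1]$ with $\rho|s_{kk}|\le1/20$. Choose $\tau$, then $\eta$, and then a vector $d\in X_l$ independent of $u_m$, all so small that

$$|\langle T_{i_q}y-T_{i_q}0,u_q\rangle+\kappa_qt_{q-1}|\le\kappa_q/8\qquad(1\le q\le m),$$

$$|\langle T_ky-T_k0,u_0\rangle|\le\rho/40,\qquad|\langle T_ly-T_l0,d\rangle|\le1/4$$

on the set $Y$ of points $y=\sum t_qu_q+td$ with coefficients in $[0,1]$. Choose $b$ with

$$\langle T_{i_q}0-b_{i_q},u_q\rangle=\frac{\kappa_q}2\ \ (q\ge1),\qquad\langle T_k0-b_k,u_0\rangle=-\frac\rho4,\qquad\langle T_l0-b_l,d\rangle=\frac32.$$

Apply Lemma 4.1 with the vectors $u_q$ and $d$, and with $\theta$ small in terms of all these data.

(b) *The strategy sets.* Put

$$K_k=\{H_k\xi+t_0u_0:\ 0\le t_0\le1,\ \|\xi\|_1\le\rho(1-t_0)\},$$

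$$K_l=\Big\{\sum_n\xi(n)\,(h_l^n+2^{-n}u_m+4^{-n}d):\ \xi\ge0,\ \|\xi\|_1\le1\Big\}.$$

For any other $i$, the set $K_i$ is a sum of at most two terms. It contains the summand $H_i(B_R)$ if $i\in F$, and the summand $\{t_qu_q:0\le t_q\le1\}$ if $i=i_q$.

Suppose that $x$ solves (SVI). Set $p_q=\langle T_{i_q}x-b_{i_q},u_q\rangle$ and $p=\langle T_lx-b_l,d\rangle$. By (4),

$$|p_q-\kappa_q(\tfrac12-t_{q-1})|\le\frac{\kappa_q}4\ \ (q\ge1),\qquad-0.3\rho\le p_0\le-0.2\rho,\qquad1\le p\le2.$$

For $0<q<m$, the number $t_q$ minimizes $t\mapsto p_qt$ on $[0,1]$. Hence $t_q=t_{q-1}$ whenever $t_{q-1}\in\{0,1\}$. Consequently

$$t_0=1\ \Longrightarrow\ p_m<0,\qquad t_0=0\ \Longrightarrow\ p_m>0.\tag{9}$$

(c) *Player $k$.* Lemma 2.2 gives $g_j=0$ for $j\in F$. Eliminating $\xi_F$ from (8) and using (II), we get

$$|g_l(n)|\le\frac{4^{-n}}{100},\qquad|g_k(n)-s_{kk}\xi_k(n)-s_{kl}\xi_l(n)|\le\frac{4^{-n}}{100}.$$

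In particular $\|g_k\|_\infty$ and $\|\xi_l\|_\infty$ differ by at most $0.1$. The number $t_0$ minimizes $t\mapsto-\rho(1-t)\|g_k\|_\infty+p_0t$ on $[0,1]$. Therefore

$$\xi_l=0\ \Longrightarrow\ t_0=1,\qquad\|\xi_l\|_\infty\ge\tfrac12\ \Longrightarrow\ t_0=0.\tag{10}$$

(d) *Player $l$.* Over $\{\xi\ge0,\ \|\xi\|_1\le1\}$, the sequence $\xi_l$ minimizes $\sum c_n\xi(n)$, where

$$c_n=p\,4^{-n}+p_m2^{-n}+g_l(n).$$

If $p_m\ge0$, then every $c_n$ is positive, so $\xi_l=0$. By (10) and (9), $p_m<0$, a contradiction.

If $p_m<0$, then some $c_n$ is negative. So $\xi_l$ is a probability vector carried by the indices that minimize $c_n$. We have

$$2^{n+1}(c_n-c_{n+1})=\tfrac32p\,2^{-n}+p_m+r_n,\qquad|r_n|\le2^{-n}/40.$$

These numbers decrease strictly with $n$, so at most two indices minimize $c_n$. Hence $\|\xi_l\|_\infty\ge1/2$. By (10) and (9), $p_m>0$, again a contradiction.

Thus (SVI) has no solution in either case. ∎

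For linear operators, and so for linear-quadratic games, we obtain a complete classification.

**Corollary 4.1.** *A bounded linear $L$ is universally solvable if and only if, for every strongly connected component $I$ of its graph, the block $(L_{ij})_{i,j\in I}$ satisfies (B).*

*Proof.* For necessity, take $K_i=\{0\}$ outside $I$ and apply Theorem 4.1. For sufficiency, order the components so that all arcs between them point forward. Solve them in turn by Theorem 3.1, absorbing the variables already found into $b$. ∎

When the costs are sums of bilinear interactions, the condition says that the game is zero-sum up to weights and weakly sequentially continuous terms.

**Corollary 4.2.** *Let $J_i(x)=\sum_{j\ne i}\langle L_{ij}x_j,x_i\rangle$, where the $L_{ij}$ are bounded linear operators with a strongly connected graph. The game with costs $J_i(x)-\langle b_i,x_i\rangle$ has a Nash equilibrium for every $K$ and $b$ if and only if $\sum_i\omega_iJ_i$ is weakly sequentially continuous for some $\omega_1,\dots,\omega_N>0$.*

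*Proof.* The set $W$ is a cone. It is closed under addition: given two weakly null sequences, use $h^n+\tilde h^{m(n)}$, with $m(n)$ growing so fast that the cross terms tend to zero. This is the usual argument for essential numerical ranges; compare [15].

Here every limit matrix $a$ has zero diagonal. So the vectors $(v_i(av)_i)_i\in W$ sum to zero as $v$ runs over $\{\pm1\}^N$. Hence $W=-W$, and $W$ is a subspace. By Stiemke's alternative, $W\cap(-\mathbb R_+^N)=\{0\}$ exactly when $W$ is orthogonal to a vector $\omega$ with positive entries.

Orthogonality means that the quadratic form $\sum\omega_iJ_i$ tends to zero along weakly null sequences, which is weak sequential continuity. Proposition 2.1 and Theorem 4.1 complete the proof. ∎

For general linear-quadratic games, (B) cannot be replaced by pseudomonotonicity of a weighted operator.

**Example 4.1.** Let $X_1=X_2=L^2(0,1)$. Let $A$ be multiplication by the variable $t$, and let $Q$ be a bounded operator of rank one. The costs

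$$J_1=\tfrac12\|A^2x_1\|^2+\langle Qx_2,x_1\rangle,\qquad J_2=\tfrac12\|x_2\|^2+\langle Ax_1,x_2\rangle$$

give the connected operator $Tx=(A^4x_1+Qx_2,\ Ax_1+x_2)$.

If $(h^n)$ produces $w\in W$ with $w\le0$, then $A^2h_1^n\to0$. Hence $Ah_1^n\to0$, and $w=0$. So (B) holds, and equilibria always exist.

Now take orthonormal functions $f^n$ whose supports shrink to a point $t\in(0,1)$. The sequence $(f^n,-\frac t2f^n)$ gives $w=(t^4,-t^2/4)$. For any positive weights, $\omega\cdot w<0$ when $t$ is small. Thus $(\omega_1T_1,\omega_2T_2)$ is not pseudomonotone for any $\omega_1,\omega_2>0$.

**Remark 4.1.** For semilinear $T$, pseudomonotonicity of $(\omega_iT_i)_i$ means that $\omega\cdot w\ge0$ on $W$. With positive weights this implies (B), and Example 4.1 shows that the converse fails. The theorem of Ernst and Théra [10] is the case of Theorem 4.1 in which $N=1$, $S=0$ and $X$ is a Hilbert space. Neither the elimination of players nor case (II) arises there.

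## 5. APPLICATION TO VECTOR SADDLE POINTS

Let $f_0:X_1\times X_2\to Z$ be bounded and bilinear. We consider the payoffs $f(u,v)=f_0(u,v)+Au+Bv$, where $A$ and $B$ are bounded linear maps into $Z$.

**Corollary 5.1.** *Let $\lambda,\mu\in C^+$ satisfy $\lambda\circ f_0\ne0$ and $\mu\circ f_0\ne0$. A $(\lambda,\mu)$-saddle point exists for all $A,B$ and all nonempty weakly compact convex sets $U,V$ if and only if $(\lambda-t\mu)\circ f_0$ is weakly sequentially continuous for some $t>0$.*

*Proof.* The functionals $\lambda\circ A$ and $\mu\circ B$ range over all of $X_1^*$ and $X_2^*$. Apply Corollary 4.2 to $J_1=\lambda\circ f_0$ and $J_2=-\mu\circ f_0$. ∎

In finite dimensions every pair of weights produces a solution of (VSP). In a Hilbert space, a single problem can exclude all pairs that are not proportional.

**Corollary 5.2.** *Let $Z=\mathbb R^m$. There are nonempty weakly compact convex subsets $U,V$ of a Hilbert space, and a payoff $f$ of the above form, for which $(\lambda,\mu)$-saddle points exist only when $\lambda$ is a positive multiple of $\mu$. Every solution of (VSP) is then an ordinary saddle point of $\lambda\circ f$ for some $\lambda\in C^+\setminus\{0\}$.*

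*Proof.* Apply Corollary 4.2 to $J_1=J_2=-\langle\xi,\zeta\rangle$ on $\ell^2\times\ell^2$. It gives sets $U_0,V_0$ and a function

$$\varphi(\xi,\zeta)=\langle\xi,\zeta\rangle+\langle b_1,\xi\rangle+\langle b_2,\zeta\rangle$$

such that no point of $U_0\times V_0$ maximizes $\varphi$ in each variable separately. Let $(z_n)$ be dense in the unit sphere of $Z$. In the Hilbert sum of countably many copies of $\ell^2$, put

$$U=\prod_n2^{-n}U_0,\qquad V=\prod_n2^{-n}V_0,\qquad f(u,v)=\sum_n4^{-n}\varphi(2^nu_n,2^nv_n)\,z_n.$$

If $\lambda$ is not a positive multiple of $\mu$, then $\lambda(z_n)<0<\mu(z_n)$ for some $n$. For a $(\lambda,\mu)$-saddle point $(u,v)$, the pair $(2^nu_n,2^nv_n)$ would maximize $\varphi$ in each variable. This is impossible. ∎

## 6. CONCLUSION

For connected semilinear systems, the playerwise Brézis–Nirenberg–Stampacchia condition is exactly what existence under all weakly compact convex constraints and all right-hand sides requires. It cannot in general be replaced by pseudomonotonicity of a weighted sum. By Remark 3.1, neither connectedness nor semilinearity can simply be omitted. For operators that are uniformly continuous on bounded sets, the same condition characterizes stability of the solutions.

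In Corollary 5.1 the weights are fixed before the strategy sets are chosen. We have not treated $N$-person games with vector costs in which the weights may depend on those sets. It would be interesting to know when solvability for all data forces one fixed choice of weights to satisfy (B).
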